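\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\amax}{\overline{\alpha}}

\title{A short proof that projected gradient descent\\ accumulates at Bouligand stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
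This paper revisits a theorem of Olikier and Waldspurger on projected gradient descent (PGD) with a nonmonotone backtracking line search over an arbitrary closed set. The theorem states that accumulation points are Bouligand stationary when the gradient of the objective is continuous on the set, and proximally stationary when the gradient is locally Lipschitz continuous. A short self-contained proof is given under the same hypotheses. Instead of showing that the line search succeeds uniformly near a nonstationary point, it passes to the limit in the steps that the line search rejects. The objective then has to be expanded at one point only, and a single argument covers both smoothness hypotheses and both nonmonotonicity rules.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $C$ be a nonempty closed set in a Euclidean vector space $\E$, and consider the problem
\begin{equation}
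\label{eq:problem}
\min_{x \in C} f(x).
\end{equation}
Two hypotheses on $f : \E \to \R$ are used. The first is in force throughout, and the second, which is stronger, only where indicated:
\begin{itemize}
\item[(H1)] $f$ is Fr\'echet differentiable at each point of $C$, and $\nabla f : C \to \E$ is continuous;
\item[(H2)] $f$ has a locally Lipschitz continuous gradient on the whole of $\E$.
\end{itemize}
To each hypothesis corresponds a necessary condition for local optimality. These conditions involve the regular normal cone $\widehat{N}_C(x)$ and the proximal normal cone $N_C^{\mathrm{P}}(x)$, both recalled in section~\ref{subsec:cones}.

\begin{definition}
A point $x \in C$ is \emph{Bouligand stationary (B-stationary)} for~\eqref{eq:problem} when $-\nabla f(x) \in \widehat{N}_C(x)$, and \emph{proximally stationary (P-stationary)} when $-\nabla f(x) \in N_C^{\mathrm{P}}(x)$.
\end{definition}

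From an iterate $x$, projected gradient descent (PGD) moves to a projection of $x - \alpha \nabla f(x)$ onto $C$, after reducing $\alpha$ until an Armijo test is passed. The reference value in the test is either the largest of the recent values of $f$ (``max'' rule) or a weighted mean of its past values (``average'' rule). The analyses in \cite{JiaEtAl,KanzowMehlitz,DeMarchi} give the weaker property of Mordukhovich stationarity at the accumulation points. Whether B-stationarity holds was asked in \cite{LevinKileelBoumal} and settled by Olikier and Waldspurger.

\begin{theorem}[{\cite[Theorem~1.2]{OW}}]
\label{thm:main}
Apply PGD (Algorithm~\ref{algo:PGD}) to problem~\eqref{eq:problem}. Let $x$ be the last iterate if there are finitely many iterates, and any accumulation point of the iterates otherwise. Then $x$ is B-stationary under \textup{(H1)} and P-stationary under \textup{(H2)}.
\end{theorem}

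No regularity of $C$ is assumed. The iterates may be unbounded, and $f$ need not be bounded from below or uniformly continuous. Under (H1), $f$ need not even be differentiable on the segment between two iterates, so the mean value theorem is unavailable.

This paper gives a simpler proof of Theorem~\ref{thm:main} in this generality, including the fact that every line search terminates. Most of the work in \cite{OW} goes into estimates that hold uniformly in a neighborhood of a nonstationary point. No such estimate is needed here. A compactness argument shows that, at an accumulation point, the strict Armijo inequality fails at every scale of step sizes. The definition of the gradient then shows that a point with this property is stationary.

Section~\ref{sec:elements} collects the required facts on projections and normal cones. Section~\ref{sec:literature} discusses earlier proofs and identifies the ideas borrowed from them. The algorithm is stated in section~\ref{sec:PGD}, and Theorem~\ref{thm:main} is proven in section~\ref{sec:analysis}. Section~\ref{sec:complements} contains complements, and section~\ref{sec:conclusion} concludes.

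\section{Background in variational analysis}
\label{sec:elements}
The material in this section is standard; see \cite[Chapter~6]{RockafellarWets} and \cite[\S 2]{OW}.

\subsection{Projected gradient steps}
For $u \in \E$, let $P_C(u)$ be the nonempty set of points of $C$ nearest to $u$. Call $(x, \alpha, y) \in C \times (0, \infty) \times C$ a \emph{trial} if $y \in P_C(x - \alpha \nabla f(x))$.

\begin{proposition}
\label{prop:trial}
A triple $(x, \alpha, y) \in C \times (0, \infty) \times C$ is a trial if and only if
\begin{equation}
\label{eq:trial}
\ip{\nabla f(x)}{y-x} + \frac{\norm{y-x}^2}{2\alpha}
\le \ip{\nabla f(x)}{z-x} + \frac{\norm{z-x}^2}{2\alpha}
\quad \text{for all } z \in C.
\end{equation}
In particular, a limit $(x, \alpha, y)$ of trials with $\alpha > 0$ is a trial. Every trial satisfies
\begin{align}
\label{eq:slope}
\norm{y-x}^2 &\le 2\alpha \ip{\nabla f(x)}{x-y},\\
\label{eq:length}
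\norm{y-x} &\le 2\alpha \norm{\nabla f(x)}.
\end{align}
\end{proposition}

\begin{proof}
Expanding $\norm{y - x + \alpha \nabla f(x)}^2 \le \norm{z - x + \alpha \nabla f(x)}^2$ gives~\eqref{eq:trial}. The claim on limits follows because $C$ is closed and $\nabla f$ is continuous on $C$. Taking $z = x$ gives~\eqref{eq:slope}, and the Cauchy--Schwarz inequality then gives~\eqref{eq:length}.
\end{proof}

\subsection{Normal cones and stationarity}
\label{subsec:cones}
Let $x \in C$. The \emph{tangent cone} $T_C(x)$ consists of the vectors $w$ for which there are $w_k \to w$ and positive $t_k \to 0$ with $x + t_k w_k \in C$. It is invariant under multiplication by positive scalars. The two normal cones are
\begin{align*}
\widehat{N}_C(x) &:= \{v \in \E \mid \ip{v}{w} \le 0 \text{ for all } w \in T_C(x)\},\\
N_C^{\mathrm{P}}(x) &:= \{v \in \E \mid x \in P_C(x + \alpha v) \text{ for some } \alpha > 0\}.
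\end{align*}
Hence $x$ is B-stationary exactly when $\ip{\nabla f(x)}{w} \ge 0$ for all $w \in T_C(x)$, and P-stationary exactly when $(x, \alpha, x)$ is a trial for some $\alpha > 0$.

\section{Related proofs in the literature}
\label{sec:literature}
This section is for comparison and attribution only; none of the results it mentions is invoked in the proof of Theorem~\ref{thm:main}.

\subsection{The original proof and other analyses}
Under (H1), Olikier and Waldspurger fix a point that is not B-stationary and construct a neighborhood of it and an interval of step sizes on which the Armijo test is always passed. This takes a uniform bound on the angle between the step and the negative gradient \cite[Proposition~5.2]{OW}, and then a uniform comparison of the Taylor remainder with the length of the step \cite[Proposition~5.3]{OW}. A second analysis of the line search is carried out under (H2) \cite[\S 6]{OW}. The two nonmonotonicity rules are also treated separately \cite[Propositions~4.6, 4.7, and~5.4]{OW}.

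For a globally Lipschitz continuous gradient and a small constant step size, P-stationarity was obtained in \cite{ThemelisStellaPatrinos,Pauwels}. Kume and Yamada \cite{KumeYamada} prove P-stationarity for the proximal gradient method with a locally Lipschitz continuous gradient. These results do not apply under (H1) alone. Two recent works establish B-stationarity for extensions of PGD when $f$ is continuously differentiable on $\E$. Lapucci and Scuppa \cite{LapucciScuppa}, who add momentum, rely on \cite[Proposition~5.2]{OW} and assume uniform continuity of $f$ for the ``max'' rule. Yang and Lai \cite{YangLai} treat a hybrid method whose line search is monotone and starts from a fixed step size. We know of no proof of the full Theorem~\ref{thm:main} other than the original one.

\subsection{Origin of the ideas used here}
Holding a rejected step size fixed while the iterates converge, and only afterwards letting it tend to zero, is a known device for Armijo searches along a ray or a geodesic; see, e.g., \cite{FliegeSvaiter} and \cite[\S 4.2.4]{FerreiraEtAl}. In those settings the second limit produces a directional derivative. On a general closed set it does not, since the projection can be multivalued and can jump as the step size varies. The new ingredient is Proposition~\ref{prop:blocked}, which makes the device work in this case and replaces both line search analyses of \cite{OW}.

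The use of intervals $[t, t/\beta]$, which backtracking cannot jump over, is taken from \cite{OW}, as is the passage to the limit in accepted steps. Proposition~\ref{prop:successive} is a form of \cite[Proposition~5.4]{OW}, and the idea of extracting limits of $l+2$ consecutive iterates is theirs. The proof below shortens their argument and applies it to both rules at once.

\section{The PGD algorithm}
\label{sec:PGD}
Algorithm~\ref{algo:PGD} is \cite[Algorithms~4.1 and~4.2]{OW} with the two rules written as one formula. The ``max'' rule, which originates in \cite{GrippoLamparielloLucidi}, is the case $p = 1$. The ``average'' rule, which originates in \cite{ZhangHager}, is the case $l = 0$. As in \cite[Remark~4.4]{OW}, ``stationary'' in the stopping test means B-stationary under (H1) and P-stationary under (H2). All choices are arbitrary.

\begin{algorithm}[H]
\caption{PGD}
\label{algo:PGD}
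\begin{algorithmic}[1]
\Require $x_0 \in C$, $0 < \amin \le \amax < \infty$, $\beta, c \in (0, 1)$, $l \in \N = \{0, 1, \dots\}$, and $p \in (0, 1]$.
\State $i \gets 0$; $\mu_{-1} \gets f(x_0)$;
\While{$x_i$ is not stationary}
\State $m_i \gets \max\{f(x_j) \mid \max\{0, i-l\} \le j \le i\}$;
\State $\mu_i \gets (1-p) \mu_{i-1} + p\, m_i$;
\State choose $\alpha \in [\amin, \amax]$ and $y \in P_C(x_i - \alpha \nabla f(x_i))$;
\While{$f(y) > \mu_i + c \ip{\nabla f(x_i)}{y - x_i}$} \Comment{the trial $(x_i, \alpha, y)$ is \emph{rejected}}
\State $\alpha \gets \beta \alpha$; choose $y \in P_C(x_i - \alpha \nabla f(x_i))$;
\EndWhile
\State $x_{i+1} \gets y$; \Comment{the trial $(x_i, \alpha, y)$ is \emph{accepted}}
\State $i \gets i+1$;
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:reference}
At every iteration $i$ that is started,
\begin{equation}
\label{eq:reference}
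f(x_i) \le m_i \le \mu_i \le \mu_{i-1},
\end{equation}
and, if its line search terminates,
\begin{equation}
\label{eq:decrease}
f(x_{i+1}) \le \mu_i - \frac{c}{2\amax} \norm{x_{i+1} - x_i}^2.
\end{equation}
\end{proposition}

\begin{proof}
The Armijo test and~\eqref{eq:slope} give~\eqref{eq:decrease}. For $i = 0$, all terms in~\eqref{eq:reference} are equal. If \eqref{eq:reference} holds for $i$ and iteration $i+1$ is started, then $m_{i+1} \le \max\{m_i, f(x_{i+1})\} \le \mu_i$, and $\mu_{i+1}$ lies between $m_{i+1}$ and $\mu_i$.
\end{proof}

\section{Convergence analysis}
\label{sec:analysis}
The proof of Theorem~\ref{thm:main} rests on the following notion, which concerns a single point and makes no reference to the iterates.

\begin{definition}
A point $x \in C$ is \emph{blocked} if, for every $t \in (0, \amin]$, there is a trial $(x, \alpha, y)$ such that
\begin{equation}
\label{eq:blocked}
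t \le \alpha \le t/\beta
\quad \text{and} \quad
f(y) \ge f(x) + c \ip{\nabla f(x)}{y-x}.
\end{equation}
\end{definition}

The inequalities in~\eqref{eq:blocked} are not strict, so they are preserved by limits and they allow $y = x$. The argument has three parts. Blocked points are stationary (section~\ref{subsec:first}). Accepted steps shrink to zero along convergent subsequences (section~\ref{subsec:second}). Consequently, accumulation points are blocked (section~\ref{subsec:third}).

\subsection{First part: stationarity of blocked points}
\label{subsec:first}

\begin{proposition}
\label{prop:blocked}
A blocked point is B-stationary under \textup{(H1)} and P-stationary under \textup{(H2)}.
\end{proposition}

\begin{proof}
Let $x$ be blocked and $g := \nabla f(x)$. For each $t \in (0, \amin]$, pick a trial $(x, \alpha_t, y_t)$ satisfying~\eqref{eq:blocked} and set $\delta_t := \ip{g}{x - y_t}$. By \eqref{eq:slope} and~\eqref{eq:blocked},
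\begin{equation}
\label{eq:remainder}
0 \le (1-c)\, \delta_t \le f(y_t) - f(x) - \ip{g}{y_t - x}.
\end{equation}
By~\eqref{eq:length}, $\norm{y_t - x} \le 2 t \norm{g}/\beta$. Since $f$ is differentiable at $x$, \eqref{eq:remainder} implies that $\delta_t / t \to 0$ as $t \to 0$. Moreover, \eqref{eq:trial} and $\alpha_t \ge t$ give
\begin{equation*}
-\delta_t \le \ip{g}{z-x} + \frac{\norm{z-x}^2}{2t} \quad \text{for all } z \in C.
\end{equation*}
Let $w \in T_C(x)$, with $w_k$ and $t_k$ as in section~\ref{subsec:cones}. Take $t = t_k$ and $z = x + t_k w_k$, divide by $t_k$, and let $k \to \infty$ to obtain
\begin{equation*}
0 \le \ip{g}{w} + \tfrac{1}{2} \norm{w}^2.
\end{equation*}
Applying this to $\varepsilon w \in T_C(x)$, dividing by $\varepsilon > 0$, and letting $\varepsilon \to 0$ gives $\ip{g}{w} \ge 0$. Thus $x$ is B-stationary.

Under (H2), $\nabla f$ has a Lipschitz constant $L$ on some ball centered at $x$. For small $t$, this ball contains $y_t$, so \eqref{eq:remainder}, the mean value theorem, and~\eqref{eq:slope} give
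\begin{equation*}
0 \le (1-c)\, \delta_t \le L \norm{y_t - x}^2 \le (2Lt/\beta)\, \delta_t.
\end{equation*}
Once $2Lt/\beta < 1-c$, this forces $\delta_t = 0$, and then $y_t = x$ by~\eqref{eq:slope}. Thus $x$ is P-stationary.
\end{proof}

\subsection{Second part: limits of consecutive iterates}
\label{subsec:second}

\begin{proposition}
\label{prop:successive}
Suppose that PGD generates an infinite sequence, and that $x_i \to z_0$ and $x_{i+1} \to z_1$ along an infinite set $K \subseteq \N$. Then $z_1 = z_0$.
\end{proposition}

\begin{proof}
By~\eqref{eq:reference} and the continuity of $f$ on $C$, the whole sequence $(\mu_i)$ converges to a finite limit $\varphi \ge f(z_0)$. As $p\, m_i = \mu_i - (1-p) \mu_{i-1}$, we also have $m_i \to \varphi$.

By~\eqref{eq:length}, if $(x_{i+s})_{i \in K}$ converges, then $(x_{i+s+1})_{i \in K}$ is bounded. Shrinking $K$ finitely many times, we may therefore assume that $x_{i+s} \to z_s \in C$ along $K$ for $s = 0, \dots, l+1$. In the limit, \eqref{eq:decrease} becomes
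\begin{equation*}
f(z_{s+1}) \le \varphi - \frac{c}{2\amax} \norm{z_{s+1} - z_s}^2 \quad (s = 0, \dots, l).
\end{equation*}
So, for each such $s$, either $z_{s+1} = z_s$ or $f(z_{s+1}) < \varphi$. If $z_1 \ne z_0$, it follows by induction that $f(z_1), \dots, f(z_{l+1})$ are all smaller than $\varphi$. This is impossible, because their maximum is the limit of $m_{i+l+1}$ along $K$, which is $\varphi$.
\end{proof}

\subsection{Third part: proof of Theorem~\ref{thm:main}}
\label{subsec:third}
Let $t \in (0, \amin]$. The step sizes tried at iteration $i$ start at or above $t$ and decrease geometrically. Hence there is a last trial of that iteration whose step size is at least $t$; denote it by $(x_i, \alpha_i, y_i)$. One of two cases occurs:
\begin{itemize}
\item[(A)] The trial is accepted. Then $y_i = x_{i+1}$.
\item[(R)] The trial is rejected. Then it satisfies~\eqref{eq:blocked}, because the next step size $\beta \alpha_i$ is smaller than $t$ and $\mu_i \ge f(x_i)$.
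\end{itemize}

\emph{Finite sequences.}
If the line search of iteration $i$ never terminated, then (R) would hold for every $t$. The point $x_i$ would be blocked, hence stationary by Proposition~\ref{prop:blocked}, and iteration $i$ would not have been started. So every line search terminates, and a finite sequence ends at a point that passes the stopping test.

\emph{Infinite sequences.}
Let $x$ be an accumulation point, and fix $t \in (0, \amin]$. Since $\alpha_i \in [t, \amax]$, \eqref{eq:length} provides an infinite set $K \subseteq \N$ along which $(x_i, \alpha_i, y_i)$ converges to some $(x, \alpha, y)$ with $\alpha \ge t$. This limit is a trial by Proposition~\ref{prop:trial}. Shrinking $K$, we may assume that the same case occurs for all $i \in K$.
\begin{itemize}
\item In case (R), the trial $(x, \alpha, y)$ satisfies~\eqref{eq:blocked}, by continuity of $f$ and $\nabla f$ on $C$.
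\item In case (A), $y = x$ by Proposition~\ref{prop:successive}. The left-hand side of~\eqref{eq:trial} is then zero, so \eqref{eq:trial} remains true when $\alpha$ is lowered to $t$. Hence $(x, t, x)$ is a trial, and it satisfies~\eqref{eq:blocked}.
\end{itemize}
As $t$ was arbitrary, $x$ is blocked, and Proposition~\ref{prop:blocked} completes the proof. \qed

\section{Complements}
\label{sec:complements}
Nothing in this section is needed for Theorem~\ref{thm:main}. We first note that the proof gives slightly more than the theorem.

\begin{remark}
Hypothesis (H2) served only to bound the right-hand side of~\eqref{eq:remainder}. Under (H1), an accumulation point $x$ is therefore P-stationary as soon as there is an $L \ge 0$ such that $f(y) \le f(x) + \ip{\nabla f(x)}{y-x} + L \norm{y-x}^2$ for all $y \in C$ near $x$. The proof also covers the mixed rules with $l > 0$ and $p < 1$.
\end{remark}

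Theorems~5.1 and~6.3 of \cite{OW} each append one further assertion to the main theorem. Both follow from Proposition~\ref{prop:successive} by the arguments of \cite{OW}, which are included for completeness.

\begin{corollary}
Suppose that PGD generates an infinite sequence and that $x_i \to x$ along an infinite set $K \subseteq \N$.
\begin{enumerate}
\item If $x$ is an isolated accumulation point, then the whole sequence converges to $x$.
\item Under \textup{(H2)}, the distance from $-\nabla f(x_{i+1})$ to $N_C^{\mathrm{P}}(x_{i+1})$ tends to zero along $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:length} and Proposition~\ref{prop:successive}, $x_{i+1} - x_i \to 0$ along every subsequence converging to $x$. A sequence in $\E$ with this property at an isolated accumulation point $x$ converges to $x$ \cite[Lemma~4.10]{MoreSorensen}, which proves the first assertion.

By~\eqref{eq:length}, the points involved in the trials of all iterations $i \in K$ lie in one closed ball. Under (H2), $\nabla f$ has a Lipschitz constant $L > 0$ on that ball. If such a trial $(x_i, \alpha, y)$ is rejected, then $\delta := \ip{\nabla f(x_i)}{x_i - y}$ satisfies $0 \le (1-c) \delta < L \norm{y - x_i}^2 \le 2 L \alpha \delta$, so $\alpha > (1-c)/(2L)$. The accepted step size $\hat{\alpha}_i$ is therefore at least $\min\{\amin, \beta(1-c)/(2L)\}$. The vector $v_i := (x_i - x_{i+1})/\hat{\alpha}_i - \nabla f(x_i)$ belongs to $N_C^{\mathrm{P}}(x_{i+1})$ by definition, and $v_i + \nabla f(x_{i+1}) \to 0$ along $K$.
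\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Theorem~\ref{thm:main} has been derived from the inequality that defines a projection, the expansion of $f$ at one point, and the Bolzano--Weierstrass theorem. The simplification comes from the order of the two limits: the iteration counter tends to infinity at a fixed scale $t$, and only then does $t$ tend to zero. By that stage the base point no longer moves, so no estimate has to be uniform in it.

Like the theorem, the proof is qualitative and gives no rate of convergence. A natural question is whether the same order of limits also shortens the analysis of related methods, such as those of \cite{LapucciScuppa,DeMarchi}, when the gradient is merely continuous.

\end{document}
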